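\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Rup}{\mathcal{R}^{\uparrow}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\z}{{\boldsymbol z}}
\newcommand{\x}{{\boldsymbol x}}
\newcommand{\bk}{{\vec k}}
\newcommand{\bl}{{\vec l}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Sequential Complexities, Maximal Fourier Multipliers,\\ and Multiparameter Martingales}
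\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that sequential complexities decide which maximal inequalities hold in Littlewood--Paley theory. For every family of Fourier multipliers that are constant on dyadic blocks, the $L^p$ norm of the maximal operator is comparable to a weighted sequential Rademacher complexity of the symbols. For families of projections, it is comparable to the square root of an ordered Littlestone dimension. For arbitrary smooth Mikhlin families, including the dilates of a single symbol, the growth exponent of a sequential fat-shattering dimension separates bounded from unbounded maximal operators, with threshold exactly $2$. We also prove a form of sequential chaining that can be iterated. It extends the entropy integral bound of Block, Dagan and Rakhlin to martingales and multipliers with any number $r$ of parameters, with the optimal exponent $r/2$.
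\end{abstract}

\noindent\textbf{Keywords:} Sequential Rademacher Complexity, Fractional Covers, Maximal Operators, Multiparameter Martingales

\section{Introduction}

A basic problem in probability and learning theory is to bound a random sum uniformly over a class $\F$ of weights. For independent summands, the relevant quantities are covering numbers and the VC or fat-shattering dimension \cite{RV}. For martingale differences they live on binary trees: the Littlestone dimension \cite{Lit}, sequential covers, and the sequential fat-shattering dimension $\fat_\delta$ \cite{RST}. Building on the fractional covers of Alon et al.\ \cite{Alon}, Block, Dagan and Rakhlin \cite{BDR} proved that every $[0,1]$-valued class and every tree $\z$ satisfy
\begin{equation}\label{eq:bdr}
\ee\sup_{f\in\F}\sum_{t=1}^n\epsilon_tf(\z_t(\epsilon))~\lesssim~\sqrt n\int_0^1\sqrt{\fat_\delta(\F)}\,d\delta .
\end{equation}
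No logarithm of $n$ appears in \eqref{eq:bdr}. In online learning this sharpens a rate. We take it into a subject where the horizon is infinite, and where any such logarithm would make the bound vacuous.

Let $S_k$ be the Fourier projection on $\rr$ onto the block $\{2^k\le|\xi|<2^{k+1}\}$. A class $\F$ of functions on $\zz$ defines the maximal operator
\begin{equation}\label{eq:max}
M_\F g=\sup_{f\in\F}\Big|\sum_{k\in\zz}f(k)S_kg\Big| .
\end{equation}
When $\F$ consists of the indicators of half-lines, this is the maximal dyadic partial sum, which is classically bounded on $L^p$. The question of which other families are admissible was taken up by Christ, Grafakos, Honz\'ik and Seeger \cite{CGHS}. They showed that even the dilates of one Mikhlin multiplier can have an unbounded maximal function, and gave sufficient conditions on the decay of the symbol. Using the martingale inequality of \cite{CWW}, Grafakos, Honz\'ik and Seeger \cite{GHS} weakened these conditions and proved the bound $\sqrt{\log N}$ for $N$ multipliers. With $r$ parameters the corresponding bound is $(\log N)^{r/2}$ \cite{Hon}; see \cite{Blocks} for recent work on product dyadic blocks. These cardinality bounds are sharp for the worst family of a given size. Neither cardinality nor decay determines the norm for a given family, however, and we know of no earlier criterion that does.

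Our main object is a version of sequential Rademacher complexity in which the instances $k\in\zz$ arrive in increasing order and the tree chooses their weights. Let $\Rup(\F)$ be the least $K$ such that
\begin{equation}\label{eq:def}
\ee\sup_{f\in\F}\Big|\sum_{k\in I}\epsilon_k\,\x_k(\epsilon)f(k)\Big|^2\le K^2\,\ee\sum_{k\in I}\x_k(\epsilon)^2
\end{equation}
for all finite intervals $I\subset\zz$ and all real-valued trees $\x$. Our contributions are the following.
\begin{enumerate}
\item We prove a chaining theorem whose hypothesis and conclusion have the same form: if the increments of a tree process have a modulus of continuity on $\F$, so does their sum (Theorem~\ref{thm:chain}).

\item We determine the norm of \eqref{eq:max} for every class and every $1<p<\infty$ (Theorem~\ref{thm:main}):
\[
\|M_\F\|_{p\to p}\asymp_p\Rup(\F).
\]
For families of sets this is of order $\sqrt{\Ldim^\uparrow(\F)}$, where $\Ldim^\uparrow$ is the Littlestone dimension computed on increasing trees. As a consequence, we characterize the rearrangements that preserve almost sure convergence of $L^2$-bounded martingales.

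\item For an arbitrary smooth Mikhlin family on $\rr^d$, we show that the maximal operator is bounded if the ordered fat-shattering dimension of the symbols has growth exponent below $2$, and unbounded if the exponent is above $2$ (Theorem~\ref{thm:mikhlin}). Both behaviors occur at $2$.

\item We extend \eqref{eq:bdr} to $r$-parameter martingales and to product multipliers (Theorems~\ref{thm:multi} and~\ref{thm:multifourier}). For $[-1,1]$-valued classes on $\zz^r$,
\[
\|M_\F\|_{p\to p}~\lesssim_{p,r}~1+\int_0^2\fat_\delta(\F)^{r/2}\,d\delta .
\]
For families of sets, this replaces $(\log N)^{r/2}$ by $\Ldim(\F)^{r/2}$ and allows $N=\infty$.
\end{enumerate}

Several ingredients come from earlier work. Ordered trees and their dimensions appear in \cite{RS15}, and our covers follow the recursive construction of \cite{Alon,BDR}. Comparing Littlewood--Paley pieces with dyadic martingale differences is a standard device \cite{GHS,JSW}. Trees have been used to give lower bounds for particular maximal operators, for example in \cite{Kar}.

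\paragraph{Notation.}
The $\epsilon_t$ are independent Rademacher variables. A tree $\x$ is a sequence in which $\x_t(\epsilon)$ depends only on the signs with index less than $t$. Classes are nonempty, countable and, unless stated otherwise, $[-1,1]$-valued. No constant depends on their cardinality, so by monotone convergence we may take them finite in proofs of moment bounds. We write $e_z=(f(z))_{f\in\F}$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Norms of Fourier multipliers are computed on functions whose Fourier transform is smooth and compactly supported away from the origin, or away from the coordinate hyperplanes in the product case. Always $1<p<\infty$. Subscripts on $\lesssim$ and $\asymp$ indicate what the constants may depend on.

\section{Ordered Trees and Fractional Covers}

Let $\prec$ be a transitive relation on a set $\cZ$. We need two cases: the \emph{ordered} case $(\zz,<)$, and the \emph{free} case, in which $z\prec z'$ for all $z,z'$.

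\begin{definition}
A $\cZ$-valued tree $\z$ is increasing if $\z_t(\epsilon)\prec\z_{t+1}(\epsilon)$ for all $t$ and $\epsilon$. The class $\F$ shatters $\z$ at scale $\delta$ if there is a real tree $\boldsymbol s$ such that each path $\epsilon$ admits an $f\in\F$ with
\[
\epsilon_t\big(f(\z_t(\epsilon))-\boldsymbol s_t(\epsilon)\big)\ge\delta/2\qquad\text{for all }t.
\]
The largest depth of an increasing tree shattered at scale $\delta$ is $\fat^\prec_\delta(\F)$.
\end{definition}

In the free case this is the usual $\fat_\delta$, and in the ordered case we write $\fat_\delta^\uparrow$. We identify sets with their indicators and put $\Ldim=\fat_1$ and $\Ldim^\uparrow=\fat_1^\uparrow$ for families of sets. Half-lines have $\Ldim=\infty$ but $\Ldim^\uparrow=1$.

The weights in \eqref{eq:def} are revealed online, so we use fractional covers that read them online.

\begin{definition}
A weighted sequence is a finite list $(z_t,w_t)$ with $z_t\prec z_{t+1}$, $w_t\ge0$ and $\sum_tw_t\le1$. A fractional cover of $\F$ at scale $\delta$ with entropy $h$ is a randomized rule that outputs $v_t\in[-1,1]$ after reading $(z_s,w_s)_{s\le t}$, and satisfies
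\[
\pp\Big(\sum_tw_t\big(v_t-f(z_t)\big)^2\le\delta^2\Big)\ge e^{-h}
\]
for every $f\in\F$ and every weighted sequence. An entropy function for $\F$ is a nonincreasing $H:(0,2]\to\rr$ with $H(\delta)\ge\log(2e/\delta)$ such that a cover with entropy $H(\delta)$ exists at each scale $\delta$.
\end{definition}

\begin{proposition}\label{prop:cover}
If the dimensions $\fat^\prec_\delta(\F)$ are finite, then $\F$ has the entropy function
\[
H(\delta)=\log\frac{2e}{\delta}+13+13\sum_{i\ge0}\fat^\prec_{2^i\delta/5}(\F).
\]
Moreover, $\F\cup\{0\}$ has an entropy function $H$ such that, for all integers $r\ge1$,
\begin{equation}\label{eq:integral}
\int_0^2H(\delta)^{r/2}\,d\delta~\lesssim_r~1+\int_0^2\fat^\prec_\delta(\F)^{r/2}\,d\delta .
\end{equation}
\end{proposition}

This is a weighted and ordered form of the multiscale bound in \cite{BDR}; see \cite{ST} for horizon-independent covers that are not fractional. We give a short proof in Appendix~\ref{app:cover}.

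\section{Chaining That Can Be Iterated}

A chaining bound usually turns information about increments into a bound on a supremum. The output is then too weak to serve as the input of a second chaining argument. We therefore keep track of a whole modulus of continuity.

A \emph{modulus} is a continuous, concave, strictly increasing function $\omega$ on $[0,2]$ with $\omega(0)=0$. Throughout this section, $H$ is an entropy function for a finite class $\F$ containing $0$. We set
\[
\omega^+(\delta)=\int_0^\delta\sqrt{H(u)}\,d\omega(u)
\]
and assume that it is finite, in which case it is again a modulus.

\begin{theorem}\label{thm:chain}
For $t\le n$, let $h_t:\F\to\rr$, $a_t\ge0$ and a finitely supported probability measure $\mu_t$ on $\cZ$ be determined by $\epsilon_1,\dots,\epsilon_{t-1}$. In the ordered case, assume that the $\mu_t$ are point masses at increasing points. Suppose that on every path $\sum_ta_t^2\le1$ and
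\[
|h_t(f)-h_t(f')|\le a_t\,\omega\big(\|f-f'\|_{\mu_t}\big)\qquad\text{for all }t,f,f'.
\]
Let $U=\sum_t\epsilon_th_t$ and $\rho(f,f')^2=\sum_ta_t^2\|f-f'\|_{\mu_t}^2$. There is a random variable $\Xi$ with $\ee\,\Xi^4\lesssim1$ such that
\[
|U(f)-U(f')|\le\Xi\,\omega^+\big(\rho(f,f')\big)\qquad\text{for all }f,f'\in\F.
\]
\end{theorem}

The proof is in Appendix~\ref{app:chain}. It averages over all good members of a fractional cover, as in PAC-Bayesian chaining \cite{AB}. The next lemma, proved in the same appendix, removes the restrictions to bounded weights and to signs. It is in the spirit of Pisier's work on martingale type \cite{Pis}.

\begin{lemma}\label{lem:extra}
Let $u_1,\dots,u_n:X\to Y$ be linear maps between finite-dimensional normed spaces. Consider the following statements.
\begin{enumerate}
\item[(a)] $\ee\|\sum_t\epsilon_tu_t\x_t\|^4\le K^4$ for every $X$-valued tree with $\sum_t\|\x_t\|^2\le1$ on all paths.
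\item[(b)] $\ee\|\sum_t\epsilon_tu_t\x_t\|^2\le K^2\sum_t\ee\|\x_t\|^2$ for every $X$-valued tree.
\item[(c)] $\ee\|\sum_tu_t\Delta_t\|^2\le K^2\sum_t\ee\|\Delta_t\|^2$ for every $X$-valued martingale difference sequence.
\end{enumerate}
Then (a) implies (b) with constant $CK$ for a universal $C$, and (b) implies (c) with constant $2K$.
\end{lemma}

In the ordered case, take $\omega(\delta)=\delta$, $h_k(f)=\x_kf(k)$, $a_k=|\x_k|$, and $\mu_k$ the point mass at $k$. Theorem~\ref{thm:chain} with $f'=0$ gives (a) for the maps $u_k:s\mapsto se_k$ into $\ell_\infty(\F)$. Hence
\begin{equation}\label{eq:dudley}
\Rup(\F)~\lesssim~\int_0^b\sqrt{H(\delta)}\,d\delta,\qquad b=\sup_{f,k}|f(k)|.
\end{equation}

In the free case, the theorem is a statement about normed spaces. Let $E_\omega$ be the space of functions $h:\F\to\rr$ with $h(0)=0$, equipped with
\[
\|h\|_\omega=\inf\big\{a:\ \text{for some }\mu,\ |h(f)-h(f')|\le a\,\omega(\|f-f'\|_\mu)\text{ for all }f,f'\big\}.
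\]
Here $\mu$ ranges over finitely supported probability measures. If $(a,\mu)$ works for $h$ and $(a',\mu')$ works for $h'$, then by concavity $(a+a',\frac{a\mu+a'\mu'}{a+a'})$ works for $h+h'$. Also $\max_f|h(f)|\le\omega(1)\|h\|_\omega$, so this is a norm. For half-lines and power moduli it is a variation norm, of the kind studied by Pisier and Xu \cite{PX}.

\begin{corollary}\label{cor:type}
In the free case, every $E_\omega$-valued martingale difference sequence satisfies
\[
\ee\Big\|\sum_t\Delta_t\Big\|_{\omega^+}^2~\lesssim~\sum_t\ee\|\Delta_t\|_\omega^2 .
\]
\end{corollary}

\begin{proof}
Let $(h_t)$ be an $E_\omega$-valued tree with $\sum_t\|h_t\|_\omega^2\le1/4$. Put $a_t=2\|h_t\|_\omega$ and choose $\mu_t$ accordingly. The measure $\sum_ta_t^2\mu_t$ is dominated by a probability measure $\mu$, so $\rho(f,f')\le\|f-f'\|_\mu$. Theorem~\ref{thm:chain} gives $\|U\|_{\omega^+}\le\Xi$. Now apply Lemma~\ref{lem:extra} to the identity map $E_\omega\to E_{\omega^+}$.
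\end{proof}

The measure $\mu$ in this proof depends on the entire path. It is absorbed by the infimum in the norm, and this is what will allow us to iterate in Section~\ref{sec:multi}.

\section{Maximal Multipliers and Fat-Shattering Dimension}

We can now state the characterization.

\begin{theorem}\label{thm:main}
For every class $\F$ on $\zz$, we have $\|M_\F\|_{p\to p}\asymp_p\Rup(\F)$, and
\begin{equation}\label{eq:sandwich}
\sup_{\delta>0}\frac\delta2\sqrt{\fat^\uparrow_\delta(\F)}~\le~\Rup(\F)~\lesssim~1+\int_0^2\sqrt{\fat_\delta^\uparrow(\F)}\,d\delta .
\end{equation}
In particular, if $\F$ is a family of at least two subsets of $\zz$, then
\[
\|M_\F\|_{p\to p}\asymp_p\sqrt{\Ldim^\uparrow(\F)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fourier}. A Littlewood--Paley piece is a geometrically decaying sum of martingale differences at shifted scales, and conversely. Neither side of the equivalence changes when all scales are shifted together, so the shifts can be summed.

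Since $\fat_\delta^\uparrow(\F)\le\log_2|\F|$, the theorem contains the $\sqrt{\log N}$ bound for these symbols. It also contains the bound for dyadic partial sums. Moreover, it shows that the direction of the frequency axis matters. Label the vertices of a complete binary tree of height $m$ by distinct integers, and let $\F$ be the family of root-to-leaf paths. If deeper levels receive larger labels, then $\Ldim^\uparrow(\F)=m$. If the labels are negated, then $\Ldim^\uparrow(\F)=1$, because one vertex of a path determines the path at all shallower levels. The two norms are of order $\sqrt m$ and $1$. Thus no quantity that is invariant under permutations of the scales can determine $\|M_\F\|_{p\to p}$.

By Lemma~\ref{lem:extra}, $\Rup(\F)$ is also the best constant, up to a factor $2$, when $\epsilon_k\x_k$ in \eqref{eq:def} is replaced by an arbitrary martingale difference. We apply this to rearrangements. Given a permutation $\pi$ of the positive integers, call $\pi^{-1}(k)$ the \emph{key} of $k$. Say that $\pi$ \emph{contains a search tree of depth $m$} if there are $2^m-1$ indices whose keys, inserted into a binary search tree in order of increasing index, produce the complete tree.

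\begin{corollary}\label{cor:perm}
The series $\sum_j\Delta_{\pi(j)}$ converges almost surely for every real martingale difference sequence with $\sum_k\ee\Delta_k^2<\infty$ if and only if the search trees contained in $\pi$ have bounded depth.
\end{corollary}

The proof is in Appendix~\ref{app:misc}. We now turn to general symbols. A \emph{smooth Mikhlin family} is a countable set $\M$ of functions $m:\rr^d\setminus\{0\}\to[-1,1]$ such that $|\partial^\alpha m(\xi)|\le B_\alpha|\xi|^{-|\alpha|}$ for every $\alpha$, with $B_\alpha$ independent of $m$. Let $T_m$ be the multiplier operator with symbol $m$. Each $\xi\ne0$ defines a class $\F_\xi=\{k\mapsto m(2^k\xi):m\in\M\}$ on $\zz$. Put
\[
D(\delta)=\sup_{\xi\neq0}\fat_\delta^\uparrow(\F_\xi),\qquad q(\M)=\limsup_{\delta\to0}\frac{\log(1+D(\delta))}{\log(1/\delta)} .
\]

\begin{theorem}\label{thm:mikhlin}
If $q(\M)<2$, then $g\mapsto\sup_{m\in\M}|T_mg|$ is bounded on every $L^p(\rr^d)$. If $q(\M)>2$, it is bounded on none.
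\end{theorem}

The proof is in Appendix~\ref{app:mikhlin}. To give examples, fix a nonzero smooth radial function $\psi:\rr^d\to[0,1]$ supported in $\{1<|\xi|<2\}$, and write
\begin{equation}\label{eq:mf}
m_f(\xi)=\sum_kf(k)\,\psi(2^{-k}\xi).
\end{equation}
The dimension cannot decide the case $q(\M)=2$. Among finitely supported rational sequences on $\{1,2,\dots\}$, consider the classes $\{\sum_kf(k)^2\le1\}$ and $\{|f(k)|\le k^{-1/2}\}$. Both give families $\{m_f\}$ with $D(\delta)\asymp\delta^{-2}$. The first maximal operator is dominated by a square function. The second class has $\Rup=\infty$, as the weights $\x_k=k^{-1/2}$ show, so its maximal operator is unbounded by Proposition~\ref{prop:back} below.

The theorem applies to the dilates of one symbol, since by continuity rational dilations suffice. It requires no decay of the symbol, as the following case of the problem of \cite{CGHS} illustrates.

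\begin{corollary}\label{cor:dilate}
Let $A\subset\zz$ and $m=m_{\one_A}$. Then $g\mapsto\sup_{t>0}|T_{m(t\cdot)}g|$ is bounded on $L^p(\rr^d)$ if and only if the family of translates of $A$ has finite $\Ldim^\uparrow$.
\end{corollary}

For example, the operator is bounded whenever the nonzero differences of elements of $A$ are distinct, because two different translates then share at most one point.

\section{Multiparameter Martingales}\label{sec:multi}

Let $(\mathcal A^1_k)_k,\dots,(\mathcal A^r_k)_k$ be filtrations. A finite real array $(\Delta_\bk)$, indexed by $\bk\in\zz^r$, is an \emph{$r$-parameter difference array} if for each $j$ the variable $\Delta_\bk$ is $\mathcal A^j_{k_j}$-measurable and $\ee[\Delta_\bk\,|\,\mathcal A^j_{k_j-1}]=0$. An array $(z_\bk)$ of countably valued random points of $\cZ$ is \emph{predictable} if $z_\bk$ is $\mathcal A^j_{k_j-1}$-measurable for each $j$.

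For $r\ge2$, there need not be any order of the indices in which these arrays form a tree process. The recursion that builds a sequential cover then has no order to follow, and the argument behind \eqref{eq:bdr} does not apply. Nevertheless, the same dimension gives a bound.

\begin{theorem}\label{thm:multi}
For every class $\F$ on $\cZ$, every $r$-parameter difference array and every predictable array,
\[
\Big(\ee\sup_{f\in\F}\Big|\sum_\bk\Delta_\bk f(z_\bk)\Big|^2\Big)^{1/2}~\lesssim_r~\Big(1+\int_0^2\fat_\delta(\F)^{r/2}\,d\delta\Big)\Big(\sum_\bk\ee\Delta_\bk^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
We may assume that the integral and the class are finite. Adjoin $0$ to $\F$, take $H$ as in \eqref{eq:integral}, and let $\omega_j(\delta)=\int_0^\delta H(u)^{j/2}du$. Then $\omega_j^+=\omega_{j+1}$, and $\|e_z\|_{\omega_0}\le1$ for all $z$. Let $X_{k_1\dots k_j}$ be the sum of $\Delta_\bk e_{z_\bk}$ over $k_{j+1},\dots,k_r$. With $k_1,\dots,k_{j-1}$ fixed, this is a martingale difference sequence in $k_j$ for $\mathcal A^j$. Corollary~\ref{cor:type} gives
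\[
\ee\|X_{k_1\dots k_{j-1}}\|^2_{\omega_{r-j+1}}~\lesssim~\sum_{k_j}\ee\|X_{k_1\dots k_j}\|^2_{\omega_{r-j}} .
\]
Applying this for $j=1,\dots,r$, the full sum $X$ satisfies $\ee\|X\|_{\omega_r}^2\lesssim_r\sum_\bk\ee\Delta_\bk^2$. It remains to use $\max_f|X(f)|\le\omega_r(1)\|X\|_{\omega_r}$ and \eqref{eq:integral}.
\end{proof}

For deterministic $z_\bk$ and products of independent signs, the exponent $r/2$ is familiar from $U$-processes \cite{AG}. The theorem shows that it persists when the points and the weights adapt in all $r$ directions.

For a class on $\zz^r$, define $M_\F$ by \eqref{eq:max} with the projections $S_\bk=S_{k_1}\otimes\dots\otimes S_{k_r}$ on $\rr^r$. Define $\Rup(\F)$ by \eqref{eq:def} with summands $\epsilon^1_{k_1}\cdots\epsilon^r_{k_r}\x_\bk f(\bk)$, where $\bk$ ranges over a finite box and $\x_\bk$ depends only on the signs $\epsilon^j_l$ with $l<k_j$.

\begin{theorem}\label{thm:multifourier}
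For every class $\F$ on $\zz^r$, we have $\|M_\F\|_{2\to2}\asymp_r\Rup(\F)$ and
\[
\|M_\F\|_{p\to p}~\lesssim_{p,r}~1+\int_0^2\fat_\delta(\F)^{r/2}\,d\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fourier}. The exponent in both theorems is optimal. The family of all product subsets of $\{1,\dots,m\}^r$ has $\Ldim\le rm$, while testing on tensor products and using Theorem~\ref{thm:main} gives $\|M_\F\|_{p\to p}\gtrsim_{p,r}m^{r/2}$.

One might hope to use only trees that increase in the product order. This fails for $r=2$, even if the VC dimension is bounded as well. Enumerate the sign strings of length less than $m$ in order of increasing length. For $x,y\in\{\pm1\}^m$, let
\[
A_{x,y}=\big\{(x_{1:i-1},\,y_{1:m-i}):\ 1\le i\le m,\ x_i=y_{m+1-i}\big\}\subset\zz^2 .
\]
Points with different values of $i$ are incomparable, and each set has at most one point for each $i$. So the family shatters no product-increasing tree of depth $2$. Its VC dimension is at most $2$: if a set contains points at levels $i<i'$, its points at the intermediate levels are determined. Now generate $x$ by appending the sign $\epsilon^1_u$ to the current prefix $u$, and generate $y$ in the same way from $\epsilon^2$. Give weight $1$ to the $m$ points $(x_{1:i-1},y_{1:m-i})$. The signed sum over $A_{x,y}$ has mean $m/2$, so $\Rup\ge\sqrt m/2$. We do not know a combinatorial parameter that determines $\Rup$ for each individual family of sets when $r\ge2$.

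\section{Maximal Inequalities as Regret Bounds}

We close by returning to online learning. On rounds $k$ of a finite interval $I\subset\zz$, a learner predicts $\widehat y_k\in\rr$, observes $y_k$, and suffers the loss $-\widehat y_ky_k$. The outcomes are constrained only by $\sum_ky_k^2\le1$. The regret against $\F\cup-\F$ is
\[
\sup_{f\in\F}\Big|\sum_ky_kf(k)\Big|-\sum_ky_k\widehat y_k .
\]
Let $V(\F)$ be the supremum over $I$ of the minimax regret.

\begin{corollary}\label{cor:regret}
For every class $\F$ on $\zz$, we have $V(\F)\asymp\Rup(\F)\asymp_p\|M_\F\|_{p\to p}$.
\end{corollary}

The proof, in Appendix~\ref{app:misc}, follows the known correspondence between martingale inequalities and pathwise regret bounds \cite{RS17}. Thus the maximal operator \eqref{eq:max} is bounded exactly when a learner who moves from low to high frequencies can compete with all the symbols at bounded regret.

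\appendix

\section{Proof of Proposition \ref{prop:cover}}\label{app:cover}

Let $\eta=\delta/5$. For nonempty $V\subseteq\F$, let $d_{i,t}(V)$ be the largest depth of an increasing tree that $V$ shatters at scale $2^i\eta$ and whose labels $z$ all satisfy $z_t\prec z$. For $t=0$ the last condition is omitted. Put $\Psi_t(V)=\sum_{i\ge0}d_{i,t}(V)$ and $\lambda=1+\Psi_0(\F)$. Each $d_{i,t}(V)$ is nonincreasing in $t$ and monotone in $V$.

The rule maintains a nonempty class $V$, initially $\F$. At time $t$ it forms the classes
\[
V_y=\{f\in V:\lfloor f(z_t)/\eta\rfloor=y\},\qquad y\in\zz,
\]
and picks $y^*$ maximizing $\Psi_t(V_y)$ among the nonempty ones.

Suppose that $V_y\ne\emptyset$ and $m=|y-y^*|\ge2$. If $2^i\le m-1$, then the values of $V_y$ and $V_{y^*}$ at $z_t$ are separated by $2^i\eta$. Joining two shattered trees under the root $z_t$ shows that
\[
\min\{d_{i,t}(V_y),d_{i,t}(V_{y^*})\}\le d_{i,t-1}(V)-1.
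\]
There are at least $\log_2m$ such $i$, so
\begin{equation}\label{eq:drop}
2\Psi_t(V_y)\le\Psi_t(V_y)+\Psi_t(V_{y^*})\le2\Psi_{t-1}(V)-\log_2m .
\end{equation}
Let $x=e^{-\lambda w_t}$. For each such $y$, with probability $(1-x)/(4m^2)$ the rule sets $\widehat y_t=y$ and replaces $V$ by $V_y$. With the remaining probability, which is at least $x$, it sets $\widehat y_t=y^*$ and keeps $V$. It outputs $\eta\widehat y_t$, clipped to $[-1,1]$.

Fix $f\in\F$ and a weighted sequence of length $n$. Let $y_t=\lfloor f(z_t)/\eta\rfloor$, let $V^t$ be the class after time $t$, and put
\[
L_t=\sum_{s\le t}w_s(\widehat y_s-y_s)^2,\qquad Q_t=\one\{f\in V^t\}\,e^{-\lambda L_t}\,2^{-14\Psi_t(V^t)} .
\]
We claim that the conditional mean of $Q_t$ given the past is at least $x^2Q_{t-1}$. Assume $f\in V^{t-1}$ and let $m=|y_t-y^*|$. If $m\le1$, the option of keeping $V$ already contributes $x^2Q_{t-1}$. If $m\ge2$, put $\kappa=1+m^2\le m^5/4$. By \eqref{eq:drop} and Bernoulli's inequality, keeping $V$ and passing to $V_{y_t}$ together contribute at least
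\[
\Big(x^\kappa+\frac{1-x}{4m^2}\,m^7\Big)Q_{t-1}\ge\big(x^\kappa+\kappa(1-x)\big)Q_{t-1}\ge Q_{t-1}.
\]
This proves the claim. Therefore
\[
\ee e^{-\lambda L_n}\ge\ee Q_n\ge e^{-2\lambda}2^{-14\lambda}\ge e^{-12\lambda},
\]
and $\pp(L_n\le13)\ge e^{-12\lambda}-e^{-13\lambda}\ge e^{-13\lambda}$. On this event, the weighted distance from the output to $f$ is at most $(\sqrt{13}+1)\eta\le\delta$. This proves the first statement.

Adjoining $0$ raises each dimension by at most one, since one function can serve only one of the two subtrees of a root. All dimensions vanish at scales above $2$. For $\phi(\delta)=\fat^\prec_\delta(\F\cup\{0\})^{1/2}$, subadditivity of the square root and Minkowski's inequality give
\[
\|\sqrt H\|_{L^r(0,2)}~\lesssim_r~1+\sum_{i\ge0}2^{-i/r}\|\phi\|_{L^r(0,2)} ,
\]
which yields \eqref{eq:integral}. \qed

\section{Proofs of Theorem \ref{thm:chain} and Lemma \ref{lem:extra}}\label{app:chain}

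\begin{proof}[Proof of Theorem \ref{thm:chain}]
Extend $h_t$ to all $[-1,1]$-valued functions $v$ on the support of $\mu_t$ by
\[
h_t(v)=\min_{f\in\F}\big[h_t(f)+a_t\,\omega(\|f-v\|_{\mu_t})\big].
\]
Since $\omega$ is subadditive, the extension satisfies the same continuity bound. For sequences $v=(v_t)$ and $v'=(v_t')$ of such functions, define $U(v)$ and $\rho(v,v')$ as in the statement, and let
\[
\tau(v,v')^2=\sum_t\big(h_t(v_t)-h_t(v'_t)\big)^2 .
\]
This defines a pseudometric $\tau$. Concavity gives $\omega(u)^2\le\omega(\delta)^2(1+u^2/\delta^2)$, so
\begin{equation}\label{eq:tau}
\rho(v,v')\le\delta\quad\Longrightarrow\quad\tau(v,v')\le\sqrt2\,\omega(\delta).
\end{equation}

For $i\ge0$, let $\sigma_i=2^{-i}\omega(2)$, $\delta_i=\omega^{-1}(\sigma_i)$ and $H_i=H(\delta_i)$. By concavity $\delta_i\le2^{1-i}$, so $H_i\ge1+i\log2$. Take fractional covers at the scales $\delta_i$, driven by independent random seeds. At time $t$, feed each cover the points $z$ in the support of $\mu_t$, with weights $a_t^2\mu_t(z)$. The outputs of the $i$th cover form a sequence $v^i=(v^i_t)$. For a fixed seed, $v^i_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$.

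Write $\ee'$ for expectation over the seeds. For $i\ge1$, let $\lambda_i=\sqrt{H_{i+1}}/(5\sigma_i)$ and
\[
W_i=\ee'\Big[2\cosh\big(\lambda_i(U(v^{i+1})-U(v^i))\big)\exp\big(-\tfrac12\lambda_i^2\,\tau(v^{i+1},v^i)^2\big)\Big].
\]
Predictability and the inequality $\cosh u\le e^{u^2/2}$ give $\ee_\epsilon W_i\le2$. Hence $\Theta=\sup_{i\ge1}(\log W_i)_+/H_{i+1}$ satisfies
\[
\pp(\Theta>u)\le\sum_{i\ge1}2e^{-uH_{i+1}}\le e^{-u}\qquad\text{for }u\ge1 .
\]

Now fix the path $\epsilon$. Let $B_i(f)$ be the set of seeds for which $\rho(v^i,f)\le\delta_i$. It has probability at least $e^{-H_i}$. Put $U_i(f)=\ee'[U(v^i)\,|\,B_i(f)]$. By \eqref{eq:tau} and Cauchy--Schwarz, $U_i(f)\to U(f)$ as $i\to\infty$.

Suppose that $\rho(f,f')\le\delta_{i-1}$. On $B_{i+1}(f)\times B_i(f')$, which has probability at least $e^{-2H_{i+1}}$, we have
\[
\tau(v^{i+1},v^i)\le\sqrt2\,(\sigma_{i+1}+\sigma_{i-1}+\sigma_i)\le5\sigma_i .
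\]
Restricting $W_i$ to this event and applying Jensen's inequality gives
\[
\log W_i\ge\lambda_i|U_{i+1}(f)-U_i(f')|-\tfrac52H_{i+1}.
\]
It follows that
\begin{equation}\label{eq:link}
|U_{i+1}(f)-U_i(f')|\le5\big(\tfrac52+\Theta\big)\sigma_i\sqrt{H_{i+1}} .
\end{equation}
This holds in particular when $f=f'$.

Finally, take any $f,f'$. If $\rho(f,f')=0$, then $U(f)=U(f')$. Otherwise choose $j\ge1$ with $\delta_j<\rho(f,f')\le\delta_{j-1}$, and write
\[
U(f)-U(f')=U_{j+1}(f)-U_j(f')+\sum_{i>j}\big(U_{i+1}(f)-U_i(f)\big)-\sum_{i\ge j}\big(U_{i+1}(f')-U_i(f')\big).
\]
Apply \eqref{eq:link} to each difference. Since $\sigma_i=4(\sigma_{i+1}-\sigma_{i+2})$, we have $\sum_{i\ge j}\sigma_i\sqrt{H_{i+1}}\le4\omega^+(\delta_{j+1})$. The theorem follows with $\Xi=100+40\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Assume (a). Let $A_t^2=\sum_{s\le t}\|\x_s\|^2$, which is predictable, and let $A=A_n$. For $i\in\zz$, put
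\[
Y_i=\Big\|\sum_{t:\,2^{i-1}<A_t\le2^i}\epsilon_tu_t\x_t\Big\|,\qquad Z=\sum_i4^{-i}Y_i^4 .
\]
Condition on the first $t$ with $A_t>2^{i-1}$ and on the signs before it. Then (a) gives $\ee Y_i^4\le K^416^i\,\pp(A>2^{i-1})$, so $\ee Z\lesssim K^4\,\ee A^2$. We have $Y_i\le2^{i/2}Z^{1/4}$, and $Y_i=0$ unless $2^i<2A$. Hence $\sum_iY_i\lesssim A^{1/2}Z^{1/4}$, and
\[
\ee\Big(\sum_iY_i\Big)^2\lesssim(\ee A^2)^{1/2}(\ee Z)^{1/2}\lesssim K^2\,\ee A^2 .
\]
This proves (b).

Assume (b), and define
\[
\Phi_t(y)=\sup_{\x}\ \ee\Big[\Big\|y+\sum_{s>t}\epsilon_su_s\x_s\Big\|^2-K^2\sum_{s>t}\|\x_s\|^2\Big].
\]
Each $\Phi_t$ is convex, $\Phi_t(y)\ge\|y\|^2$, and $\Phi_0(0)=0$. Joining two trees under a root $x$ gives
\[
\tfrac12\Phi_t(y+u_tx)+\tfrac12\Phi_t(y-u_tx)\le\Phi_{t-1}(y)+K^2\|x\|^2 .
\]
In particular, $\Phi_t$ is finite on $\sum_{s\le t}u_sX$. If $\Delta$ is centered and $\Delta'$ is an independent copy, then Jensen's inequality and the symmetry of $\Delta-\Delta'$ yield
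\begin{equation}\label{eq:bellman}
\ee\,\Phi_t(y+u_t\Delta)\le\ee\,\Phi_t\big(y+u_t(\Delta-\Delta')\big)\le\Phi_{t-1}(y)+4K^2\,\ee\|\Delta\|^2 .
\end{equation}
Applying this to the conditional law of each $\Delta_t$ proves (c).
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:multifourier}}\label{app:fourier}

In this appendix and the next, constants may depend on $p$, $d$, $r$ and fixed cutoff functions. We use three classical results.
\begin{itemize}
\item \emph{The Littlewood--Paley inequality} \cite[Chapter IV]{Stein}. On $\rr^r$, $\|(\sum_\bk|S_\bk g|^2)^{1/2}\|_p\lesssim\|g\|_p$.

\item \emph{Mikhlin's theorem} \cite[Chapter IV]{Stein}. On $\rr^d$, $\|T_m\|_{p\to p}\lesssim\max_{|\alpha|\le d+1}\sup_\xi|\xi|^{|\alpha|}|\partial^\alpha m(\xi)|$. Together with Khintchine's inequality, it gives the smooth square function inequality and its dual.

\item \emph{The vector-valued Calder\'on--Zygmund theorem} \cite{BCP}. Let $\mathcal K$ be a Schwartz function on $\rr^d$ whose values are operators between two finite-dimensional normed spaces, with $\|\nabla\mathcal K(x)\|\le B|x|^{-d-1}$. If convolution with $\mathcal K$ has norm at most $B$ on $L^{p_0}$ for one $p_0\in(1,\infty)$, then it has norm at most $C(p_0,p,d)B$ on $L^p$.
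\end{itemize}

Let $\varphi\in C_c^\infty(\rr^d\setminus\{0\})$ be real and even. Let $P_s$ be the multiplier with symbol $\varphi(\xi/s)$. Its kernel is $\kappa_s(x)=s^d\kappa(sx)$, where $\kappa$ is a real, even Schwartz function with integral zero, and
\begin{equation}\label{eq:kernel}
\sum_{k\in\zz}|\nabla\kappa_{2^k}(x)|\lesssim|x|^{-d-1}.
\end{equation}
Let $\ee_l$ denote averaging over dyadic cubes of side $2^{-l}$, and let $D_l=\ee_l-\ee_{l-1}$.

\begin{lemma}\label{lem:orth}
On $L^2(\rr^d;X)$, the operators $D_lP_s$ and $P_sD_l$ have norm at most $C\min(s2^{-l},2^l/s)^{1/2}$, where $C$ does not depend on the normed space $X$.
\end{lemma}

\begin{proof}
The scalar operator $D_lP_s$ has bounded norm on $L^1$. On $L^\infty$ its norm is $O(s2^{-l})$, because $\|\nabla P_sg\|_\infty\lesssim s\|g\|_\infty$. Its norm on $L^\infty$ is also $O(2^l/s)$, because a cube $Q$ of side $2^{-l}$ or $2^{1-l}$ satisfies
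\[
\|P_s\one_Q\|_1\le\int|\kappa_s(y)|\,\|\one_Q(\cdot-y)-\one_Q\|_1\,dy\lesssim|Q|\,2^l/s .
\]
Schur's test now gives the stated $L^2$ bound for the absolute value of the kernel of $D_lP_s$, and for its transpose. Positive kernels act on $X$-valued functions with the same norm.
\end{proof}

\begin{proposition}\label{prop:forward}
Let $I\subset\zz$ be a finite interval, and suppose that $(u_k)_{k\in I}$ satisfies (c) of Lemma~\ref{lem:extra} with constant $K$. If $G_k\in L^p(\rr^d;X)$ has Fourier support in $\{2^{k-1}\le|\xi|\le2^{k+1}\}$, then
\[
\Big\|\sum_ku_kG_k\Big\|_{L^p(Y)}\lesssim K\,\Big\|\Big(\sum_k\|G_k\|_X^2\Big)^{1/2}\Big\|_p .
\]
\end{proposition}

\begin{proof}
Choose $\varphi$ equal to $1$ on $\{1/2\le|\xi|\le2\}$. It suffices to bound $TG=\sum_ku_kP_{2^k}G_k$ from $L^p(\ell_2(X))$ to $L^p(Y)$, with no condition on Fourier supports. In $L^2$ we have
\[
TG=\sum_{l\in\zz}\sum_ku_kD_{k+l}P_{2^k}G_k .
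\]
For fixed $l$, the functions $D_{k+l}P_{2^k}G_k$ are martingale differences in $k$ on each sufficiently large dyadic cube. By (c) and Lemma~\ref{lem:orth}, the inner sum has norm $O(K2^{-|l|/2})\|G\|_{L^2(\ell_2(X))}$. This proves the case $p=2$. Since $\|u_k\|\le K$, the other cases follow from \eqref{eq:kernel} and the Calder\'on--Zygmund theorem.
\end{proof}

\begin{proposition}\label{prop:back}
Let $\F$ be a class of bounded real functions on $\zz$, and let $m_f$ be as in \eqref{eq:mf}. If $g\mapsto\sup_f|T_{m_f}g|$ has norm $N$ on $L^p(\rr^d)$, then $\Rup(\F)\lesssim N$.
\end{proposition}

\begin{proof}
We may take $\F$ finite. Let $\varphi=\psi$, and fix a finite interval $I$. Testing on a single block shows that $|f(k)|\lesssim N$. Define
\[
T^{(s)}G=\sum_{k\in I}e_k\,P_{s2^k}^2G_k .
\]
The blocks are disjoint, so $T^{(1)}G=(T_{m_f}g)_{f\in\F}$ with $g=\sum_kP_{2^k}G_k$. By the dual square function inequality, $T^{(1)}$ maps $L^p(\ell_2)$ to $L^p(\ell_\infty(\F))$ with norm $O(N)$. By the Calder\'on--Zygmund theorem and \eqref{eq:kernel} for $\psi^2$, the same holds on $L^2$. By dilation, every $T^{(s)}$ has the same $L^2$ norm.

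Given a tree $\x$, work on a large dyadic cube $Q$. Let $\epsilon_k$ be the sign determined by the binary digit of weight $2^{-k}$ of the first coordinate. Then $\Delta_k=\epsilon_k\x_k(\epsilon)\one_Q$ satisfies $D_k\Delta_k=\Delta_k$. The integral $c=\int_0^\infty\psi(\xi/s)^3\,ds/s$ is positive and independent of $\xi\ne0$, so
\[
c\sum_ke_k\Delta_k=\int_0^\infty T^{(s)}\big[(P_{s2^k}D_k\Delta_k)_k\big]\,\frac{ds}{s}.
\]
By Lemma~\ref{lem:orth}, the integrand has $L^2$ norm at most $CN\min(s,1/s)^{1/2}(\sum_k\|\Delta_k\|_2^2)^{1/2}$. Integrating gives \eqref{eq:def} with $K\lesssim N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:extra}, the maps $u_k:s\mapsto se_k$ satisfy (c) with constant $2\Rup(\F)$. It suffices to treat real $g$. Proposition~\ref{prop:forward} with $G_k=S_kg$ and the Littlewood--Paley inequality give $\|M_\F\|_{p\to p}\lesssim\Rup(\F)$. Conversely, $T_{m_f}g=\sum_kf(k)S_kT_bg$ for the Mikhlin symbol $b(\xi)=\sum_k\psi(2^{-k}\xi)$. Proposition~\ref{prop:back} therefore gives the reverse inequality.

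The upper bound in \eqref{eq:sandwich} follows from \eqref{eq:dudley} and \eqref{eq:integral}. For the lower bound, take an increasing tree of depth $m$ shattered at scale $\delta$. Walk down it, leaving a vertex with label $k$ in the direction $\epsilon_k$. Let $\x_k$ be the indicator that the label $k$ is visited. This is predictable because labels increase, and $\sum_k\x_k^2=m$. The sum involving the witness $\boldsymbol s$ has mean zero, so
\[
\ee\sup_f\sum_k\epsilon_k\x_kf(k)\ge m\delta/2.
\]
Thus $\Rup(\F)\ge\delta\sqrt m/2$. This argument does not use the range of $\F$.

For a family of at least two sets, $\fat_\delta^\uparrow=\Ldim^\uparrow\ge1$ for $\delta\le1$, and $\fat_\delta^\uparrow=0$ otherwise. The last statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multifourier}]
For the $L^p$ bound, use the moduli $\omega_j$ from the proof of Theorem~\ref{thm:multi}. For real $g$, let $G_{k_1\dots k_j}$ be the sum of $e_\bk S_\bk g$ over $k_{j+1},\dots,k_r$. Only finitely many terms are nonzero. Put
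\[
B_j=\Big\|\Big(\sum_{k_1,\dots,k_j}\|G_{k_1\dots k_j}\|^2_{\omega_{r-j}}\Big)^{1/2}\Big\|_p .
\]
Summing Corollary~\ref{cor:type} over the coordinates $(k_1,\dots,k_{j-1})$ shows that the identity map
\[
\ell_2(E_{\omega_{r-j}})\to\ell_2(E_{\omega_{r-j+1}})
\]
satisfies (c) with a universal constant. Apply Proposition~\ref{prop:forward} to this map in the $j$th variable, and integrate over the other variables. This gives $B_{j-1}\lesssim B_j$. Hence
\[
\|M_\F g\|_p\le\omega_r(1)B_0\lesssim\omega_r(1)B_r\le\omega_r(1)\Big\|\Big(\sum_\bk|S_\bk g|^2\Big)^{1/2}\Big\|_p\lesssim\omega_r(1)\|g\|_p ,
\]
and \eqref{eq:integral} bounds $\omega_r(1)$.

For the equivalence on $L^2$, let $D_\bk=D_{k_1}\otimes\dots\otimes D_{k_r}$. Lemma~\ref{lem:orth} shows that $D_{\bk+\bl}S_\bk$ and $S_{\bk+\bl}D_\bk$ have norm $O(2^{-|\bl|_1/2})$. Expand
\[
\sum_\bk e_\bk S_\bk g=\sum_\bl\sum_\bk e_\bk D_{\bk+\bl}S_\bk g .
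\]
For fixed $\bl$, on each large dyadic box, the functions $D_{\bk+\bl}S_\bk g$ have the form $\epsilon^1_{k_1}\cdots\epsilon^r_{k_r}\x_\bk$. Summing over $\bl$ gives $\|M_\F\|_{2\to2}\lesssim\Rup(\F)$.

Conversely, realize any array $\epsilon^1_{k_1}\cdots\epsilon^r_{k_r}\x_\bk$ as functions $\Delta_\bk=D_\bk\Delta_\bk$ on a dyadic box. Let $g_\bl=\sum_\bk S_{\bk+\bl}\Delta_\bk$. Then
\[
\sum_\bk e_\bk\Delta_\bk=\sum_\bl\sum_\bk e_\bk S_{\bk+\bl}\,g_\bl,\qquad\|g_\bl\|_2^2\lesssim2^{-|\bl|_1}\sum_\bk\|\Delta_\bk\|_2^2 .
\]
Rescaling the coordinates shows that the inner sum has norm at most $\|M_\F\|_{2\to2}\|g_\bl\|_2$. Summing over $\bl$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:mikhlin}}\label{app:mikhlin}

Constants may now also depend on $\M$.

\paragraph{Boundedness when $q(\M)<2$.}
Adjoin the zero symbol, and fix $q$ with $q(\M)<q<2$. By Proposition~\ref{prop:cover}, all the classes $\F_\xi$ have a common entropy function $H(\delta)=C\delta^{-q}$. This is all we use about their complexity.

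Let $\chi:\rr^d\to[0,1]$ be smooth and supported in $\{1/2\le|\xi|\le2\}$, with $\sum_k\chi(2^{-k}\xi)^2=1$. Regard $b_{m,k}(\xi)=m(2^k\xi)\chi(\xi)$ as a function on the torus $[-\pi,\pi)^d$. Let $I_l$ be trigonometric interpolation at $(2l+1)^d$ equally spaced nodes, with $I_{-1}=0$, and write
\[
(I_l-I_{l-1})b_{m,k}(\xi)=\sum_{|\nu|_\infty\le l}c^{l,\nu}_m(k)\,e^{i\nu\cdot\xi}.
\]
The functions $b_{m,k}$ are uniformly smooth. Hence $I_lb_{m,k}\to b_{m,k}$ uniformly, and $|c^{l,\nu}_m(k)|\lesssim_L(1+l)^{-L}$ for every $L$.

By the formula for the discrete Fourier transform, the real and imaginary parts of $c^{l,\nu}_m(k)/2$ each have the form
\[
\sum_{j=1}^J\theta_j\,m(2^k\xi_j),\qquad J\le2(2l+1)^d,\qquad\sum_j|\theta_j|\le1,
\]
where $\theta_j$ and $\xi_j\neq0$ do not depend on $m$ or $k$. Let $\mathcal C$ be either of the two classes on $\zz$ obtained as $m$ varies. Run independent covers of the classes $\F_{\xi_j}$ and combine their outputs with the coefficients $\theta_j$. This shows that $\mathcal C$ has the entropy function $2(2l+1)^dH$. By \eqref{eq:dudley},
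\[
\Rup(\mathcal C)~\lesssim_L~(1+l)^{d/2-L(1-q/2)} .
\]

Define $G_k^\nu$ by $\widehat{G^\nu_k}(\xi)=e^{i2^{-k}\nu\cdot\xi}\chi(2^{-k}\xi)\widehat g(\xi)$. Then
\[
T_mg=\sum_{l\ge0}\ \sum_{|\nu|_\infty\le l}\ \sum_kc^{l,\nu}_m(k)\,G^\nu_k .
\]
Mikhlin's theorem and Khintchine's inequality give $\|(\sum_k|G_k^\nu|^2)^{1/2}\|_p\lesssim(1+l)^{d+1}\|g\|_p$. Apply Lemma~\ref{lem:extra} and Proposition~\ref{prop:forward} to the innermost sum, separating real and imaginary parts. We obtain
\[
\Big\|\sup_m|T_mg|\Big\|_p~\lesssim_L~\sum_{l\ge0}(1+l)^{2d+1+d/2-L(1-q/2)}\,\|g\|_p .
\]
The series converges when $L$ is large.

\paragraph{Unboundedness when $q(\M)>2$.}
Suppose that the maximal operator is bounded on some $L^p$. We show that $q(\M)\le2$. For real $\phi\in C_c^\infty(\{1/2<|\eta|<4\})$, let
\[
f_m(k)=\int m(2^k\eta)\phi(\eta)\,d\eta,\qquad\F_\phi=\{f_m:m\in\M\}.
\]
Let $\Gamma$ be the group of positive multiples of orthogonal matrices. Normalize its Haar measure so that $\int_\Gamma h(A\xi)\,dA=\int h(\eta)|\eta|^{-d}d\eta$ for all $\xi\ne0$. Put $\widetilde\phi(\eta)=|\eta|^d\phi(\eta)$ and
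\[
b_A(\xi)=\sum_k\psi(2^{-k}\xi)\,\widetilde\phi(2^{-k}A\xi).
\]
A change of variables gives
\[
\int_\Gamma m(A\xi)\,b_A(\xi)\,dA=\sum_kf_m(k)\,\psi(2^{-k}\xi).
\]
The symbol $b_A$ vanishes unless $A$ lies in a fixed compact set, and $\|T_{b_A}\|_{p\to p}\lesssim\|\phi\|_{C^{d+1}}$. For each $A$, the family $\{m(A\,\cdot):m\in\M\}$ has the same maximal norm as $\M$. Minkowski's inequality and Proposition~\ref{prop:back} yield
\begin{equation}\label{eq:phi}
\Rup(\F_\phi)\lesssim\|\phi\|_{C^{d+1}} .
\end{equation}

Since $\F_{2\xi}$ is a shift of $\F_\xi$, it suffices to consider $1\le|\xi|<2$. Fix $L$. Take a smooth $\phi_0$ supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,L-1$. For $\delta\le1$, let $\phi(\eta)=s^{-d}\phi_0((\eta-\xi)/s)$ with $s=c_L\delta^{1/L}$. If $c_L$ is small enough, Taylor's theorem gives
\[
|f_m(k)-m(2^k\xi)|\le\delta/4\qquad\text{for all }m,k.
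\]
A tree shattered by $\F_\xi$ at scale $\delta$ is therefore shattered by $\F_\phi$ at scale $\delta/2$. By \eqref{eq:phi} and the lower bound in \eqref{eq:sandwich},
\[
\delta\sqrt{D(\delta)}~\lesssim_L~\delta^{-(2d+1)/L}.
\]
As $L$ is arbitrary, $q(\M)\le2$. \qed

\section{Miscellaneous Proofs}\label{app:misc}

\begin{proof}[Proof of Corollary \ref{cor:perm}]
Let $\F$ consist of the sets $\{k:\pi^{-1}(k)\le N\}$ for $N\ge0$. An increasing tree of positive integers is shattered by $\F$ exactly when, at each vertex, the $+$ subtree has larger keys and the $-$ subtree has smaller keys. Hence $\Ldim^\uparrow(\F)$ is the supremum of the depths of the search trees contained in $\pi$.

If this is finite, then \eqref{eq:sandwich} and Lemma~\ref{lem:extra} give
\[
\ee\sup_N\Big|\sum_{j\le N,\ \pi(j)>k_0}\Delta_{\pi(j)}\Big|^2\lesssim_\pi\sum_{k>k_0}\ee\Delta_k^2 .
\]
Letting $k_0\to\infty$ shows that the rearranged series is almost surely Cauchy.

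If it is infinite, choose shattered increasing trees of depths $2^i$ such that the labels and keys of each tree exceed those of the previous ones. This is possible because subtrees far from the root of a deep tree have large labels, and hence large keys. Walk down each tree as in the proof of Theorem~\ref{thm:main}. Let $\Delta_k=2^{-i}\epsilon_k$ if the label $k$ is visited in the $i$th tree, and $\Delta_k=0$ otherwise. Then $\sum_k\ee\Delta_k^2=\sum_i2^{-i}<\infty$. In the rearranged series, the nonzero terms from the $i$th tree form a positive run followed by a negative run. One of the two runs has sum at least $1/2$ in absolute value, so the series diverges on every path.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dilate}]
The dilates of $m$ by powers of $2$ are the symbols \eqref{eq:mf} for the translates of $A$. Necessity therefore follows from Proposition~\ref{prop:back} and \eqref{eq:sandwich}.

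Conversely, every member of $\F_\xi$ has the form $c\one_{A+s}$ with $c\in[0,1]$ and $s\in\zz$. Guess $c$ uniformly from a grid of mesh $\delta/2$, and multiply the guess by the output of a cover of the translates at scale $\delta/2$. By Proposition~\ref{prop:cover}, this gives an entropy function of order $\log(2e/\delta)$. The first part of Appendix~\ref{app:mikhlin} now applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
By Theorem~\ref{thm:main}, it suffices to compare $V=V(\F)$ with $K=\Rup(\F)$. We may assume that $\F\ne\{0\}$. Fix $I$, let $Y$ be the span of $(e_k)_{k\in I}$ in $\ell_\infty(\F)$, and let $u_ks=se_k$.

Suppose that $K<\infty$. Take $\Phi_k$ from the proof of Lemma~\ref{lem:extra}, and let $w=\sum_{j<k}y_je_j$. By \eqref{eq:bellman}, the function
\[
\theta(s)=\Phi_k(w+se_k)-\Phi_{k-1}(w)-4K^2s^2
\]
has nonpositive mean under every centered law on at most two points. Thus $\theta(0)\le0$, and $\theta(s')/s'\le\theta(s)/s$ whenever $s<0<s'$. So there is a number $b_k$, depending only on the past, with $\theta(s)\le b_ks$ for all $s$. Summing over $k$, the vector $S=\sum_ky_ke_k$ satisfies
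\[
\|S\|^2\le4K^2+\sum_kb_ky_k.
\]
Since $\|S\|\le K+\|S\|^2/(4K)$, the predictions $\widehat y_k=b_k/(4K)$ have regret at most $2K$.

Suppose now that $V<\infty$, and let $\x$ be a tree with $\sum_k\x_k^2\le1$. Playing $y_k=\epsilon_k\x_k$ gives $\ee\|S\|\le V$. In particular, $\|e_k\|\le V$ for all $k$. Consider the successive times at which the partial sum has moved by more than $2V$ since the previous such time. Each move has size at most $3V$. By Markov's inequality, applied to the remaining tree stopped at the next such time, each move occurs with conditional probability at most $1/2$. Hence $\pp(\|S\|>3jV)\le2^{-j}$ for all $j\ge1$. This gives (a) of Lemma~\ref{lem:extra} with constant $O(V)$, and so $K\lesssim V$.
\end{proof}

\end{document}
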